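\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newcommand{\e}{\mathrm e}
\renewcommand{\i}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sinc}{\mathrm{sinc}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On regularized Shannon sampling formulas with asymptotically minimal error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a function $f\in L^2(\R)$ with bandwidth $\frac N2$ from the $2m$ nearest samples on a grid of rate $N(1+\lambda)$, where $\lambda>0$ and $m\ge2$. We construct an explicit, piecewise analytic window function whose regularized Shannon sampling formula has uniform error at most $\sqrt{N/m}\,\big(\tan\frac{\pi}{4+4\lambda}\big)^{2m}\,\|f\|_2$ and amplifies bounded noise by a factor of at most $3+1.1\ln m$. This improves the exponential rate known for the $\sinh$-type and Kaiser--Bessel windows and answers a question of Huang and Zhang. We also determine the minimal worst case error of all methods using the same samples, including the leading constant, as $\frac{m\lambda}{1+\lambda}\to\infty$. The new formula attains this constant. Finally, for fixed $\lambda$ and each $1\le p\le\infty$, we find the exact asymptotics of the minimal error for bandlimited functions in $L^p(\R)$ as $m\to\infty$. A variant of the window comes within a factor $\frac4\pi+o(1)$ of it.

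\medskip
AMS \emph{Subject Classifications}: 94A20, 41A25, 41A44, 30D15.
\end{abstract}

\section{Introduction}

By the Whittaker--Kotelnikov--Shannon theorem, a bandlimited function is determined by its values on a sufficiently fine grid. A computation can use only finitely many of these values, and one wants to know how much accuracy they provide. For $1\le p\le\infty$, let $\mathcal B^p_{N/2}(\R)$ be the \emph{Bernstein space} of entire functions of exponential type at most $\pi N$ with finite norm $\|f\|_p\coloneqq\|f\|_{L^p(\R)}$. For $p=2$ this is the Paley--Wiener space with bandwidth $\frac N2$. We sample at the rate $L=N(1+\lambda)$ with an \emph{oversampling parameter} $\lambda>0$. A \emph{window function} $\varphi$ supported on $\big[-\frac mL,\frac mL\big]$ with $\varphi(0)=1$ defines the \emph{regularized Shannon sampling formula}
\begin{equation}\label{eq:R}
(R_{\varphi,m}f)(t)\coloneqq\sum_{k\in\Z}f\big(\tfrac kL\big)\,\sinc(L\pi t-\pi k)\,\varphi\big(t-\tfrac kL\big)\,,\quad t\in\R\,,
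\end{equation}
where $\sinc\,x=\frac{\sin x}{x}$. It is exact on the grid and uses $2m$ samples at any other point. Throughout we write
\[
\delta\coloneqq\frac{\pi}{1+\lambda}\,,\qquad \beta\coloneqq m(\pi-\delta)=\frac{m\pi\lambda}{1+\lambda}\,,\qquad q\coloneqq\tan\frac\delta4\,.
\]

On the one hand, there are error bounds for specific windows. For the $\sinh$-type window, Kircheis, Potts, and Tasche \cite[Theorem~4.2]{KPT23} give
\begin{equation}\label{eq:sinh}
\|f-R_{\sinh,m}f\|_\infty\le\sqrt N\,\e^{-\beta}\,\|f\|_2\,.
\end{equation}
They obtain the same exponential rate for the continuous Kaiser--Bessel window \cite[Theorem~4.3]{KPT23}, and they bound the amplification of noise by $\mathcal O(\sqrt m)$ for fixed $\lambda$. Steps that rested on numerical tests were later proved in \cite{KPT24}, with larger prefactors. The rate $\e^{-\beta}$ also occurs for the window of Knab \cite{Kn83}. Recently, Chen and Zhang \cite{CZ26} reached a better exponent, given by an elliptic integral, by minimizing the tail energy of a bandlimited kernel.

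On the other hand, one can ask for the minimal worst case error $\rho_{m,\delta}$ of all methods that use these $2m$ samples, see \cite{MXZ09}. For $p=2$ and $L=1$, Huang and Zhang \cite[Theorem~2.5]{HZ26} proved
\begin{equation}\label{eq:HZ}
c_*\,m^{-1/2}\,q^{2m+1/2}\le\rho_{m,\delta}\le C_*\,m^{-1/2}\,q^{2m+1/2}
\end{equation}
with $c_*\approx0.094$ and $C_*\approx6.74$. Since $-2\ln q=4\operatorname{artanh}\tan\frac{\pi-\delta}4>\pi-\delta$, this is exponentially smaller than \eqref{eq:sinh}. However, the optimal method involves a severely ill-conditioned linear system. It is posed as an open question in \cite[Section~1]{HZ26} whether a numerically stable formula of the form \eqref{eq:R} can have an error comparable to $\rho_{m,\delta}$.

In this paper we give such a formula, where stability means robustness against errors in the samples as in \cite{KPT23}. For all $\lambda>0$ and $m\ge2$, our window $\varphi_2$ satisfies
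\begin{equation}\label{eq:intro}
\|f-R_{\varphi_2,m}f\|_\infty\le\sqrt{\frac Nm}\;q^{2m}\,\|f\|_2\,,
\end{equation}
and it amplifies bounded noise by at most $3+1.1\ln m$. Next, we sharpen \eqref{eq:HZ} to
\[
\rho_{m,\delta}=\sqrt{\frac{\sin(\delta/2)}{\pi m}}\;q^{2m}\,\big(1+\mathcal O(\beta^{-1/3})\big)\,,\quad\beta\to\infty\,,
\]
uniformly in $\delta$, and show that the error of our formula has the same asymptotics. For fixed $\lambda$ we also determine the leading term of the minimal error for every $1\le p\le\infty$. For bounded functions it is simply $|\sin(\pi Lt)|\,q^{2m}$. Unlike the windows of the class $\Phi_{m/L}$ in \cite{KPT23}, ours are only piecewise continuous and in general not monotone on $\big[0,\frac mL\big]$. We show that no windows from $\Phi_{m/L}$ can satisfy \eqref{eq:intro} for all $\lambda$.

Several classical ideas enter the proofs. Contour integral remainders for sampling sums are used e.g.\ in \cite{SS07}, and division by a Blaschke product is the standard tool for optimal recovery in Hardy spaces, see \cite{Os00}. We combine them on a plane with two slits, which begin at a specific distance beyond the outermost samples. Our lower bounds use a reduction to algebraic polynomials, as do those in \cite{HZ26}. The use of outer functions and the appearance of the $L^p$ mean of the sine follow the Bernstein--Szeg\H o theory of extremal polynomials, cf.\ \cite{LS88}.

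In Section~\ref{sec:window} we define the windows and prove the error estimate, Theorem~\ref{thm:error}. Noisy samples are treated in Section~\ref{sec:robust}. Sections~\ref{sec:L2} and~\ref{sec:Lp} contain the asymptotics of the minimal error, see Theorems~\ref{thm:L2} and~\ref{thm:Lp}. We close with a comparison of the rates in Section~\ref{sec:comp}.

\section{Regularization with a Blaschke-type window function}\label{sec:window}

Let $m\in\N\setminus\{1\}$, $1\le p\le\infty$, and $\frac1p+\frac1{p'}=1$. We set
\[
a\coloneqq\sin\frac\delta2=\frac{2q}{1+q^2}\,,\qquad b\coloneqq\cos\frac\delta2=\frac{1-q^2}{1+q^2}\,,\qquad r\coloneqq\frac ma>m\,,\qquad x_k\coloneqq k-\frac12\,.
\]
Let $\Sigma\coloneqq\{x\in\R:|x|\ge r\}$ and $\Omega\coloneqq\C\setminus\Sigma$. With principal branches, we define on $\Omega$ the even holomorphic functions $M(z)\coloneqq\sqrt{r^2-z^2}$ and
\[
G(z)\coloneqq\e^{\delta M(z)}\prod_{k=1}^m\frac{M(z)-M(x_k)}{M(z)+M(x_k)}\,,\qquad
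\kappa_p(z)\coloneqq\Big(\frac r{M(z)}\Big)^{1/p'}\Big(\frac{r+M(z)}{2r}\Big)^{1/p}.
\]
The product in $G$ is a finite Blaschke product of $\Omega$ with the simple zeros $x_{1-m},\dots,x_m$. Since $M(z)^2-M(x_k)^2=x_k^2-z^2$, the reflection formula for the gamma function gives
\begin{equation}\label{eq:H}
\frac{G(x)}{\kappa_p(x)}=\cos(\pi x)\,H_p(x)\,,\qquad
H_p(x)\coloneqq\frac{\Gamma\big(m+\frac12+x\big)\,\Gamma\big(m+\frac12-x\big)\,\e^{\delta M(x)}}{\pi\,\kappa_p(x)\,\prod_{k=1}^m\big(M(x)+M(x_k)\big)^2}\,,
\end{equation}
where $H_p$ is even, positive, and analytic on $(-m,m)$. The \emph{Blaschke-type window function} is defined by $\varphi_p(0)\coloneqq1$, by $\varphi_p(t)\coloneqq0$ for $|t|>\frac mL$, and by
\begin{equation}\label{eq:window}
\varphi_p(t)\coloneqq\frac{H_p(L|t|-x_k)}{H_p(x_k)}\,,\qquad k-1<L|t|\le k\,,\quad k=1,\dots,m\,.
\end{equation}

It is convenient to rescale. Let $B^p_\delta$ denote the Bernstein space of type $\delta$. For $f\in\mathcal B^p_{N/2}(\R)$ and $t\notin\frac1L\Z$ we write $Lt=n+\frac12+s$ with $n\in\Z$ and $|s|<\frac12$, and put $F(z)\coloneqq f\big((z+n+\frac12)/L\big)$. Then
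\begin{equation}\label{eq:scale}
F\in B^p_\delta\,,\qquad\|F\|_p=L^{1/p}\,\|f\|_p\,,\qquad f(t)=F(s)\,,\qquad|\sin(\pi Lt)|=\cos(\pi s)\,,
\end{equation}
and
\begin{equation}\label{eq:weights}
(R_{\varphi_p,m}f)(t)=\sum_{k=1-m}^mc_k(s)\,F(x_k)\,,\qquad c_k(s)\coloneqq\sinc\big(\pi(s-x_k)\big)\,\frac{H_p(s)}{H_p(x_k)}\,.
\end{equation}
Once the $m$ numbers $H_p(x_k)$ are stored, one evaluation costs $\mathcal O(m)$ operations. This separation of $s$ and $k$ is the same as in the barycentric interpolators of Selva, see \cite[Section~2]{Se11}.

On $\Sigma$ we always take boundary values from above. At $x=r/\cos\theta$ with $0<\theta<\frac\pi2$ we have $M(x)=-\i r\tan\theta$, and hence
\begin{equation}\label{eq:phi}
\frac1{G(x)}=(-1)^m\,\e^{\i\phi(\theta)}\,,\qquad\phi(\theta)\coloneqq\delta r\tan\theta-2\sum_{k=1}^m\arctan\frac{r\tan\theta}{M(x_k)}\,.
\end{equation}
By a \emph{phase function} we mean any $\Theta(\theta)=\phi(\theta)+\sigma_1\theta+\sigma_0$ with $\sigma_0\in\R$ and $\sigma_1\in[-1,1]$. We write $\langle h\rangle_p$ for the $L^p$ norm of $h$ with respect to the probability measure $\frac2\pi\dd\theta$ on $\big(0,\frac\pi2\big)$.

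\begin{lemma}\label{lem:rep}
There is a phase function $\Theta$ such that for all $F\in B^p_\delta$ and $|s|<\frac12$ we have
\[
\Big|F(s)-\sum_{k=1-m}^mc_k(s)\,F(x_k)\Big|\le\frac{D(s)\,\langle\sin\Theta\rangle_{p'}}{(2\pi r)^{1/p}}\,\|F\|_p\,,\qquad D(s)\coloneqq\frac{G(s)}{\kappa_p(s)}\,\frac r{r-|s|}\,.
\]
\end{lemma}

\begin{proof}
At $x=r/\cos\theta$ we have $\frac rM=\i\cot\theta$ and $\frac{r+M}{2r}=\frac{\e^{-\i\theta}}{2\cos\theta}$. Thus $\kappa_p/G=|\kappa_p|\,\e^{\i\Theta}$ with a phase function $\Theta$, and $|\kappa_p(x)/x|=(2r)^{-1/p}\,(\mathrm d\theta/\mathrm dx)^{1/p'}$. By symmetry it follows that
\[
\frac1\pi\,\Big\|\frac1x\,\Im\frac{\kappa_p(x)}{G(x)}\Big\|_{L^{p'}(\Sigma)}=(2\pi r)^{-1/p}\,\langle\sin\Theta\rangle_{p'}\,.
\]
Since $\frac{|x|}{|x-s|}\le\frac r{r-|s|}$ on $\Sigma$, H\"older's inequality reduces the assertion to the identity
\begin{equation}\label{eq:rep}
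F(s)-\sum_{k=1-m}^mc_k(s)\,F(x_k)=\frac{G(s)}{\pi\,\kappa_p(s)}\int_\Sigma\frac{F(x)}{x-s}\,\Im\frac{\kappa_p(x)}{G(x)}\dd x\,.
\end{equation}

First assume that $|F(z)|\le C\,(1+|z|)^{-2}\,\e^{\delta|\Im z|}$. Writing $z=r\sin(u+\i v)$ with $|u|<\frac\pi2$, we see that
\begin{equation}\label{eq:ReM}
\Re M(z)=r\cos u\,\cosh v\ge|\Im z|\,,\quad z\in\Omega\,.
\end{equation}
The Blaschke product tends to $1$ at infinity. Therefore the function $\frac{F(z)\,\kappa_p(z)}{G(z)\,(z-s)}$ is $\mathcal O(|z|^{-2})$ at infinity, and it is $\mathcal O(|z\mp r|^{-1/2})$ at $\pm r$. The boundary values of $\kappa_p/G$ on the two sides of $\Sigma$ are complex conjugate. Hence the residue theorem and \eqref{eq:H} yield
\[
\frac{F(s)}{\cos(\pi s)\,H_p(s)}-\sum_{k=1-m}^m\frac{F(x_k)}{\pi\sin(\pi x_k)\,H_p(x_k)\,(x_k-s)}=\frac1\pi\int_\Sigma\frac{F(x)}{x-s}\,\Im\frac{\kappa_p(x)}{G(x)}\dd x\,.
\]
Multiplication by $\cos(\pi s)\,H_p(s)$ gives \eqref{eq:rep}.

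An arbitrary $F\in B^p_\delta$ is bounded on $\R$ and satisfies
\begin{equation}\label{eq:growth}
|F(z)|\le\|F\|_\infty\,\e^{\delta|\Im z|}\,,\quad z\in\C\,,
\end{equation}
see \cite[Theorems~6.2.4 and~6.7.1]{Bo54}. So \eqref{eq:rep} holds for $F_\eta(z)\coloneqq F((1-\eta)z)\,\sinc^2(\eta\delta z/2)$, $0<\eta<1$. As $\eta\to0$ we have $F_\eta\to F$ pointwise, with $\|F_\eta\|_p\le(1-\eta)^{-1/p}\|F\|_p$. This implies convergence in $L^p(\R)$ for $p<\infty$ and bounded convergence for $p=\infty$. In both cases \eqref{eq:rep} passes to the limit.
\end{proof}

To estimate $G$ and $H_p$ we need three elementary facts. First, let $P_n(z)\coloneqq\prod_{k=1}^n(1-z^2/x_k^2)$ be the partial products of $\cos(\pi z)$. For $|s|<\frac12$ and $k>m$ we have $-\ln(1-s^2/x_k^2)\le\frac{s^2}{k(k-1)}$, so that
\begin{equation}\label{eq:P}
\cos(\pi s)\le P_n(s)\le\e^{s^2/m}\cos(\pi s)\,,\quad n\ge m\,.
\end{equation}
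Moreover, $\cos(\pi s)\le P_1(s)=1-4s^2$.

Second, define $d(y)$ for $y>0$ by $\Gamma\big(y+\frac12\big)=\sqrt{2\pi}\,(y/\e)^y\,\e^{-d(y)}$. The difference
\[
d(y)-d(y+1)=-\int_0^{1/2}\ln\Big(1-\frac{v^2}{(y+1/2)^2}\Big)\dd v
\]
lies between $\frac1{24(y+1/2)^2}$ and $\frac1{24y(y+1)}$. Since $d(y)\to0$ as $y\to\infty$, summation gives
\begin{equation}\label{eq:d}
\frac1{24y+12}\le d(y)\le\frac1{24y}\,.
\end{equation}

Third, for $\mu>0$ we define $J(\mu)$ and $\tau(\mu)$ by
\begin{equation}\label{eq:J}
J(\mu)\coloneqq\delta\mu-2\int_0^m\ln\big(\mu+M(y)\big)\dd y\,,\qquad\frac{\e^{\delta\mu}}{\prod_{k=1}^m(\mu+M(x_k))^2}=\e^{J(\mu)-2\tau(\mu)}\,.
\end{equation}
Then $\tau(\mu)$ is the midpoint sum minus the integral of the concave function $\ln(\mu+M(y))$ on $[0,m]$, and so $\tau(\mu)\ge0$. Our choice of $r$ means that $\delta=2\int_0^m\frac{\mathrm dy}{M(y)}$. Consequently,
\begin{equation}\label{eq:Jprime}
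J'(\mu)=2\int_0^m\frac{\mu\dd y}{M(y)\,\big(\mu+M(y)\big)}>0\,.
\end{equation}

\begin{lemma}\label{lem:G}
For $|s|<\frac12$ we have
\[
0<G(s)\le2\,\e^{1/m}\cos(\pi s)\,q^{2m}\,,\qquad D(s)\le2\,\min\big\{1,\,\e^{1/m}\cos(\pi s)\big\}\,q^{2m}\,.
\]
\end{lemma}

\begin{proof}
We substitute $y=r\sin\theta$, integrate by parts, and use $r(1+b)=m/q$ to get
\[
\int_0^m\ln\big(r+M(y)\big)\dd y=m\ln\frac mq+r\int_0^{\delta/2}(1-\cos\theta)\dd\theta=m\ln\frac mq+\frac{\delta r}2-m\,.
\]
Thus $\e^{J(r)}=(\e q/m)^{2m}$. Since $M(s)\le r$, it follows from \eqref{eq:P}--\eqref{eq:Jprime} that
\[
G(s)=\frac{\Gamma\big(m+\frac12\big)^2}{\pi}\,P_m(s)\,\e^{J(M(s))-2\tau(M(s))}\le2\,q^{2m}\cos(\pi s)\,\exp\Big(\frac{s^2}m-\frac1{12m+6}\Big)\,.
\]
This proves the first estimate. Further,
\begin{equation}\label{eq:kappa}
\kappa_p(s)\ge\frac{r+M(s)}{2r}\ge1-\frac{s^2}{2m^2}\ge\e^{-s^2/m^2}
\end{equation}
and $\frac r{r-|s|}\le\exp\big(\frac{|s|}m+\frac{s^2}{m^2}\big)$. As $m\ge2$, we obtain
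\[
D(s)\le2\,q^{2m}\cos(\pi s)\,\exp\Big(\frac{2s^2+|s|}m-\frac1{12m+6}\Big)\,.
\]
The exponent is at most $\frac1m$. The bound $D(s)\le2q^{2m}$ follows from $\cos(\pi s)\le\e^{-4s^2}$ together with $-3s^2+\frac{|s|}m\le\frac1{12m^2}\le\frac1{12m+6}$.
\end{proof}

\begin{theorem}\label{thm:error}
Let $f\in\mathcal B^p_{N/2}(\R)$ with $1\le p\le\infty$, let $L=N(1+\lambda)$ with $\lambda>0$, and let $m\in\N\setminus\{1\}$.
Then for all $t\in\R$ the formula \eqref{eq:R} with the window \eqref{eq:window} satisfies
\[
\big|f(t)-(R_{\varphi_p,m}f)(t)\big|\le2\,\min\big\{1,\,\e^{1/m}\,|\sin(\pi Lt)|\big\}\,\Big(\frac{L\sin(\delta/2)}{2\pi m}\Big)^{1/p}\,q^{2m}\,\|f\|_p\,.
\]
In particular,
\[
\|f-R_{\varphi_p,m}f\|_\infty\le2\,\Big(\frac N{4m}\Big)^{1/p}\,\Big(\tan\frac\pi{4+4\lambda}\Big)^{2m}\,\|f\|_p\,.
\]
\end{theorem}

\begin{proof}
The error vanishes on $\frac1L\Z$. At all other points we apply Lemmas~\ref{lem:rep} and~\ref{lem:G} to \eqref{eq:scale} and \eqref{eq:weights}, with $\langle\sin\Theta\rangle_{p'}\le1$. The second estimate follows from $L\sin\frac\delta2\le\frac{\pi N}2$.
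\end{proof}

\begin{remark}\label{rem:class}
The kernel $\sinc(L\pi t)\,\varphi_p(t)$ is continuous, because $\varphi_p$ can jump only at zeros of the first factor. The restriction to monotone windows, on the other hand, has to be given up. To see this, fix $m$ and suppose that windows with values in $[0,1]$, non-increasing on $\big[0,\frac mL\big]$, satisfy \eqref{eq:intro} up to a constant factor as $\delta\to0$. By Plancherel's theorem, their weights $\tilde c_k(s)$ in the scaling \eqref{eq:scale} fulfill
\[
\Big\|\e^{\i s\omega}-\sum_{k=1-m}^m\tilde c_k(s)\,\e^{\i x_k\omega}\Big\|_{L^2(-\delta,\delta)}=\mathcal O\big(\delta^{2m+1/2}\big)\,.
\]
The weights are bounded. Taylor expansion and the equivalence of norms on polynomials of degree less than $2m$ therefore give $s^j-\sum_k\tilde c_k(s)\,x_k^j=\mathcal O(\delta^{2m-j})$ for $0\le j<2m$. Hence the weights tend to those of Lagrange interpolation. In particular, the monotone functions $\tilde c_1(s)/\sinc(\pi(s-x_1))$ tend pointwise to a positive multiple of $P_m(s)/\cos(\pi s)$. This limit is even and not constant on $\big(-\frac12,\frac12\big)$, which is a contradiction.
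\end{remark}

\section{Numerical robustness}\label{sec:robust}

Now suppose that only perturbed samples $\tilde f_k=f\big(\frac kL\big)+\varepsilon_k$ are available, and let $R_{\varphi_p,m}\tilde f$ be the sum \eqref{eq:R} formed with them. We begin with a bound for the window.

\begin{lemma}\label{lem:window}
For $|s|<\frac12$ and $k=1,\dots,m$ we have
\[
0<\frac{H_p(s)}{H_p(x_k)}\le\frac53\,\Big(1-\frac{x_k^2}{m^2}\Big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:H} and \eqref{eq:J},
\[
\kappa_p(x)\,H_p(x)=2\exp\big(S(x)-d(m+x)-d(m-x)-2\tau(M(x))\big)
\]
with the even function $S(x)\coloneqq(m+x)\ln(m+x)+(m-x)\ln(m-x)-2m+J(M(x))$. Let $x=m\sin\alpha$ with $0\le\alpha<\frac\pi2$. From \eqref{eq:Jprime} and $M(y)\ge\sqrt{m^2-y^2}$ we get
\begin{align*}
S'(x)&=\ln\frac{m+x}{m-x}-\int_0^m\frac{2x\dd y}{M(y)\,\big(M(x)+M(y)\big)}\\
&\ge\ln\frac{1+\sin\alpha}{1-\sin\alpha}-\int_0^{\pi/2}\frac{2\sin\alpha\dd\theta}{\cos\alpha+\cos\theta}=0\,,
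\end{align*}
since the last integrand has the antiderivative $2\ln\big(\cos\frac{\theta-\alpha}2\big/\cos\frac{\theta+\alpha}2\big)$. Thus $S(s)\le S(x_k)$.

Next let $\mu=M(x_k)\ge M(x_m)$ and $g(y)=\ln(\mu+M(y))$. As $g$ is concave and decreasing, the differences $h_j=g\big(\frac{j-1}2\big)-g\big(\frac j2\big)$ are nonnegative and increasing in $j$. The trapezoidal rule with step $\frac12$ underestimates the integral of $g$, so
\[
\tau(\mu)\le\frac14\sum_{j=1}^m(h_{2j}-h_{2j-1})\le\frac{h_{2m}}4=\frac14\ln\frac{\mu+M(x_m)}{\mu+M(m)}\le\frac{\ln2}4\,.
\]
Moreover, $d(m+x_k)+d(m-x_k)\le\frac1{60}+\frac1{12}=\frac1{10}$ by \eqref{eq:d}, and $\kappa_p(s)\ge\frac{31}{32}$ by \eqref{eq:kappa}. Since $d$ and $\tau$ are nonnegative, we arrive at
\[
\frac{H_p(s)}{H_p(x_k)}\le\frac{32}{31}\,\sqrt2\;\e^{1/10}\,\kappa_p(x_k)\le\frac53\,\frac r{M(x_k)}\le\frac53\,\Big(1-\frac{x_k^2}{m^2}\Big)^{-1/2}.\qedhere
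\]
\end{proof}

\begin{theorem}\label{thm:robust}
Under the assumptions of Theorem~\ref{thm:error}, let $|\varepsilon_k|\le\varepsilon$ for all $k\in\Z$.
Then
\[
\|R_{\varphi_p,m}\tilde f-R_{\varphi_p,m}f\|_\infty\le\varepsilon\,(3+1.1\ln m)\,.
\]
\end{theorem}

\begin{proof}
On the grid the perturbation is at most $\varepsilon$. Elsewhere we have to bound $\sum_k|c_k(s)|$. For $k\ge1$ we have $\cos(\pi s)\le1-s^2/x_k^2$ and therefore
\[
\big|\sinc(\pi(s-x_k))\big|+\big|\sinc(\pi(s+x_k))\big|=\frac{2x_k\cos(\pi s)}{\pi\,(x_k^2-s^2)}\le\frac2{\pi x_k}\,.
\]
The functions $\frac1v$ and $\frac1v\big((1-v^2)^{-1/2}-1\big)$ are convex on $(0,1)$, so their midpoint sums are bounded by their integrals. With Lemma~\ref{lem:window} this gives
\begin{align*}
\sum_{k=1-m}^m|c_k(s)|&\le\frac{10}{3\pi}\sum_{k=1}^m\frac1{x_k\sqrt{1-x_k^2/m^2}}\le\frac{10}{3\pi}\Big(2+\int_1^m\frac{\mathrm dx}x+\int_0^1\frac{(1-v^2)^{-1/2}-1}v\dd v\Big)\\
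&=\frac{10}{3\pi}\,(2+\ln m+\ln2)<3+1.1\ln m\,.\qedhere
\end{align*}
\end{proof}

\section{The minimal error in the Paley--Wiener space}\label{sec:L2}

For $t\notin\frac1L\Z$ we compare the two worst case errors
\begin{align*}
e^{\mathrm{opt}}_{p,m}(t)&\coloneqq\inf_{\mathcal A}\,\sup_f\Big|f(t)-\mathcal A\Big(\big(f(\tfrac kL)\big)_{|k-Lt|<m}\Big)\Big|\,,\\
e^{\mathrm{reg}}_{p,m}(t)&\coloneqq\sup_f\big|f(t)-(R_{\varphi_p,m}f)(t)\big|\,.
\end{align*}
Here $f$ runs through the unit ball of $\mathcal B^p_{N/2}(\R)$, and $\mathcal A$ runs through all maps $\C^{2m}\to\C$, linear or not. The leading term of the minimal error will be
\begin{equation}\label{eq:E}
E_{p,m}(t)\coloneqq\frac{|\sin(\pi Lt)|}{\nu_p}\,\Big(\frac{L\sin(\delta/2)}{2\pi m}\Big)^{1/p}\,q^{2m}\,,\qquad\nu_p\coloneqq\langle\sin\rangle_p\,.
\end{equation}
Note that $\nu_1=\frac2\pi$, $\nu_2=\frac1{\sqrt2}$, and $\nu_\infty=1$.

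By \eqref{eq:scale} we may take $L=1$ in the proofs. Then $E_{p,m}(t)=\nu_p^{-1}\cos(\pi s)\,(2\pi r)^{-1/p}\,q^{2m}$, and we have the well-known duality
\begin{equation}\label{eq:dual}
e^{\mathrm{opt}}_{p,m}(t)=\sup\big\{|F(s)|:\,F\in B^p_\delta\,,\ \|F\|_p\le1\,,\ F(x_{1-m})=\dots=F(x_m)=0\big\}\,.
\end{equation}
Indeed, no method distinguishes such an $F$ from $-F$. Conversely, take a Hahn--Banach extension of $F\mapsto F(s)$ from the subspace with vanishing samples. It differs from $F(s)$ by a linear combination of the samples, and this combination is a method whose error is the right-hand side.

We shall use van der Corput's lemma \cite[Chapter~VIII, Proposition~2]{St93}. For a smooth real function $\Psi$ on an interval $I$ it states that $\big|\int_I\e^{\i\Psi}\big|\le C\mu^{-1}$ if $\Psi'$ is monotone with $|\Psi'|\ge\mu$, and that $\big|\int_I\e^{\i\Psi}\big|\le C\mu^{-1/2}$ if $|\Psi''|\ge\mu$. In this section $C$ denotes absolute constants.

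\begin{lemma}\label{lem:osc}
Every phase function $\Theta$ satisfies $\Theta'(\theta)\ge2m\tan^2\theta-1$ and
\[
\Big|\int_0^{\pi/2}\e^{\i j\Theta(\theta)}\dd\theta\Big|\le C\,m^{-1/3}\,,\quad j\in\Z\setminus\{0\}\,.
\]
\end{lemma}

\begin{proof}
With $y=r\tan\theta$ and $M_k=M(x_k)\le r$ we have
\[
\phi'(\theta)=\frac r{\cos^2\theta}\,\Big(\delta-2\sum_{k=1}^m\frac{M_k}{M_k^2+y^2}\Big)\,.
\]
The bracket increases with $\theta$. Since $1/M$ is convex, $\delta=2\int_0^m\frac{\mathrm dx}{M(x)}\ge2\sum_k\frac1{M_k}$. So the bracket is at least $2\sum_k\frac{y^2}{M_k(M_k^2+y^2)}\ge\frac{2m}r\sin^2\theta$. Hence $\Theta'$ is increasing and has the stated lower bound. In particular, $\Theta'\ge m^{1/3}$ for $\theta\ge m^{-1/3}$. We apply van der Corput's lemma there and estimate the remaining integral by its length.
\end{proof}

For lower bounds we need functions with vanishing samples. For $\vartheta\in\R$ let
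\[
\rho\coloneqq q^2\,,\qquad u\coloneqq\e^{2\i\vartheta}\,,\qquad\omega(\vartheta)\coloneqq2\arcsin(a\cos\vartheta)\,,\qquad\Delta(\vartheta)\coloneqq\cos\frac{\omega(\vartheta)}2\,.
\]
Direct computation gives
\begin{equation}\label{eq:omega}
\Delta=\sqrt{1-a^2\cos^2\vartheta}=\frac{|1-\rho u|}{1+\rho}\,,\qquad\omega'=-\frac{2a\sin\vartheta}\Delta\,,\qquad\omega''=-\frac{2ab^2\cos\vartheta}{\Delta^3}\,.
\end{equation}
For a continuous $\pi$-periodic function $A$ we set
\[
(T_mA)(z)\coloneqq\frac1{2\pi}\int_{-\pi}^\pi\e^{\i z\omega(\vartheta)}\,u^m\,A(\vartheta)\dd\vartheta\,.
\]
This is an entire function of type at most $\delta$. It is even, because $\omega(\vartheta+\pi)=-\omega(\vartheta)$. For a power series $Q(u)=\sum_{j\ge0}Q_ju^j$ with real, absolutely summable coefficients we put
\[
A_Q\coloneqq\frac{Q(u)}{|1-\rho u|}\,,\qquad F_Q\coloneqq T_mA_Q\,.
\]
Finally, let $\alpha_n\coloneqq4^{-n}\binom{2n}n=\frac1\pi\int_0^1v^{n-1/2}(1-v)^{-1/2}\dd v$, and let $\varsigma_m$ be the probability measure on $(0,1)$ with density proportional to $v^{m-1/2}(1-v)^{-1/2}$. Then
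\begin{equation}\label{eq:alpha}
\alpha_m=\frac{1+\mathcal O(1/m)}{\sqrt{\pi m}}\,,\qquad\int_0^1(1-v)\dd\varsigma_m(v)=\frac1{2m+2}\,.
\end{equation}

\begin{lemma}\label{lem:test}
The function $F_Q$ vanishes at $x_{1-m},\dots,x_m$. For $|s|<\frac12$ it satisfies
\[
\bigg|\frac{F_Q(s)}{\alpha_m\,\rho^m\cos(\pi s)}-\int_0^1\frac{Q(\rho v)}{\sqrt{1-\rho^2v}}\dd\varsigma_m(v)\bigg|\le\frac1{m\sqrt{1-\rho^2}}\sum_{j\ge0}|Q_j|\,.
\]
\end{lemma}

\begin{proof}
Since $F_Q$ is even, $F_Q=\sum_jQ_j\,\gamma_{m+j}$ with $\gamma_n(z)\coloneqq\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos(z\omega)}{|1-\rho u|}\,u^n\dd\vartheta$. By \cite[15.1.18]{AS72},
\[
\frac{\cos(z\omega)}{\cos(\omega/2)}={}_2F_1\big(\tfrac12+z,\tfrac12-z;\tfrac12;\sin^2\tfrac\omega2\big)=\sum_{\ell\ge0}\alpha_\ell\,P_\ell(z)\,a^{2\ell}\cos^{2\ell}\vartheta\,.
\]
Here $\cos^{2\ell}\vartheta$ is a combination of $u^{-\ell},\dots,u^\ell$ with positive coefficients. Thus $\gamma_n$ is a series in the $P_\ell$, $\ell\ge n$, with positive coefficients. For $n\ge m$ it therefore vanishes at all nodes, and \eqref{eq:P} yields
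\[
\gamma_n(0)\le\frac{\gamma_n(s)}{\cos(\pi s)}\le\Big(1+\frac1m\Big)\,\gamma_n(0)\,.
\]
Multiplying the binomial series of $(1-\rho u)^{-1/2}$ and $(1-\rho\bar u)^{-1/2}$, we find for $n\ge m$ that
\[
\gamma_n(0)=\sum_{j\ge0}\alpha_{n+j}\,\alpha_j\,\rho^{n+2j}=\alpha_m\,\rho^m\int_0^1\frac{(\rho v)^{n-m}}{\sqrt{1-\rho^2v}}\dd\varsigma_m(v)\le\frac{\alpha_m\,\rho^m}{\sqrt{1-\rho^2}}\,.
\]
The assertion follows by summation against the coefficients $Q_j$.
\end{proof}

\begin{theorem}\label{thm:L2}
There is an absolute constant $C$ such that for all $N,\lambda>0$, $m\in\N\setminus\{1\}$, and $t\notin\frac1L\Z$ we have
\[
\Big(1-\frac C\beta\Big)\,E_{2,m}(t)\le e^{\mathrm{opt}}_{2,m}(t)\le e^{\mathrm{reg}}_{2,m}(t)\le\Big(1+\frac C{m^{1/3}}\Big)\,E_{2,m}(t)\,,
\]
where $E_{2,m}(t)=|\sin(\pi Lt)|\,\sqrt{\frac{L\sin(\delta/2)}{\pi m}}\;q^{2m}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:osc} gives $\langle\sin\Theta\rangle_2^2\le\frac12+Cm^{-1/3}$. So the upper bound follows from Lemmas~\ref{lem:rep} and~\ref{lem:G}.

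For the lower bound we may assume that $\beta$ is large. We shall use $m\ge m(1-\rho)\ge mb\ge\beta/\pi$. Choose
\[
Q(u)\coloneqq\Big(\frac{1-u}{1-\rho u}\Big)^{1/2}=\Big(1-\frac{(1-\rho)\,u}{1-\rho u}\Big)^{1/2}.
\]
The second form shows that $Q_0=1$ and $Q_j\le0$ for $j\ge1$. As $Q(1)=0$, we get $\sum_j|Q_j|=2$. By Jensen's inequality and \eqref{eq:alpha},
\[
\int_0^1\frac{Q(\rho v)}{\sqrt{1-\rho^2v}}\dd\varsigma_m(v)\ge\int_0^1\frac{\sqrt{1-\rho}}{1-\rho^2+(1-v)}\dd\varsigma_m(v)\ge\frac{\sqrt{1-\rho}}{1-\rho^2+\frac1{2m+2}}\,.
\]
Hence Lemma~\ref{lem:test} implies
\begin{equation}\label{eq:value2}
F_Q(s)\ge\Big(1-\frac C\beta\Big)\,\frac{\rho^m\cos(\pi s)}{\sqrt{\pi m}}\,\frac{\sqrt{1-\rho}}{1-\rho^2}\,.
\end{equation}

Since $\omega$ is even, $F_Q(z)=\frac1\pi\int_0^\pi\e^{\i z\omega}\,\frac{\Re(u^mQ)}{|1-\rho u|}\dd\vartheta$. By \eqref{eq:omega} we have $|\omega'|=2q\,|Q|^2$. We take $\omega$ as the variable of integration and apply Plancherel's theorem, which gives
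\[
\|F_Q\|_2^2=\frac2\pi\int_0^\pi\frac{\big(\Re(u^mQ)\big)^2}{|1-\rho u|^2\,|\omega'|}\dd\vartheta=\frac1{2q\,(1-\rho^2)}+\frac1{2\pi q}\,\Re\int_0^\pi\e^{4\i m\vartheta}\,\frac{Q^2/|Q|^2}{|1-\rho u|^2}\dd\vartheta\,.
\]
On $(0,\pi)$ the argument of $Q^2$ has total variation at most $3\pi$, and $|1-\rho u|^{-2}$ has two intervals of monotonicity. So the supremum and the total variation of the last fraction are at most $C(1-\rho)^{-2}$. One integration by parts bounds the last integral by $Cm^{-1}(1-\rho)^{-2}$. Thus
\[
\|F_Q\|_2^2\le\frac{1+C/\beta}{2q\,(1-\rho^2)}\,.
\]
We insert $F_Q/\|F_Q\|_2$ into \eqref{eq:dual}. By \eqref{eq:value2} and $\frac{2q}{1+\rho}=a$, this yields the lower bound.
\end{proof}

\section{The minimal error in Bernstein spaces}\label{sec:Lp}

In this section $\lambda>0$ and $1\le p\le\infty$ are fixed, constants may depend on them, and $m\to\infty$. For $p\ne2$ both halves of the preceding proof need an additional argument. For the upper bound we show that a function with vanishing samples is almost orthogonal to the higher harmonics $\cos(j\Theta)$, $j\ge2$.

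\begin{lemma}\label{lem:upper}
Uniformly for $t\notin\frac1L\Z$ we have $e^{\mathrm{opt}}_{p,m}(t)\le(1+o(1))\,E_{p,m}(t)$.
\end{lemma}

\begin{proof}
Let $F$ be as in \eqref{eq:dual}. All estimates below are uniform in $F$. The function $\zeta(w)\coloneqq\frac{2rw}{1+w^2}$ maps the unit disk conformally onto $\Omega$, and $\zeta(\e^{\i\theta})=r/\cos\theta$ covers $\Sigma$ twice. We consider
\[
U(w)\coloneqq\frac{F(\zeta(w))}{G(\zeta(w))}\,\zeta'(w)^{1/p}\,,\qquad\zeta'(w)=2r\,\frac{1-w^2}{(1+w^2)^2}\,.
\]
The quotient $F/G$ is holomorphic on $\Omega$, and it is bounded by \eqref{eq:ReM} and \eqref{eq:growth}. Hence $U$ lies in the Hardy space $H^{1/4}$. By Smirnov's theorem \cite[Theorem~2.11]{Du70}, such a function belongs to $H^p$ if its boundary values belong to $L^p$. This is the case here, and $\|U\|_{H^p}\le\pi^{-1/p}$. In particular, the Taylor coefficients of $U$ are bounded by~$1$. We claim that
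\begin{equation}\label{eq:U0}
|U(0)|\le\frac{\pi^{-1/p}}{2\nu_p}+o(1)\,.
\end{equation}
We have $s=\zeta(w_s)$ with $|w_s|\le\frac1{2m}$. Therefore $U(w_s)=U(0)+\mathcal O(1/m)$ and $\zeta'(w_s)=2r\,(1+o(1))$. So the lemma follows from \eqref{eq:U0}, \eqref{eq:dual}, and Lemma~\ref{lem:G}.

To prove \eqref{eq:U0}, we may replace $F$ by its even part. Fix $\eta\in\big(0,\frac12\big)$ and put
\[
\tilde U(w)\coloneqq U(w)\,\Big(\frac{1-w^4}2\Big)^\eta,\qquad V(\theta)\coloneqq F\Big(\frac r{\cos\theta}\Big)\,|\zeta'(\e^{\i\theta})|^{1/p}\,,\qquad\tilde V(\theta)\coloneqq V(\theta)\,(\sin2\theta)^\eta
\]
for $0<\theta<\frac\pi2$. Then $\langle V\rangle_p\le\pi^{-1/p}$, and the Taylor coefficients of $\tilde U$ are also bounded by $1$. At $w=\e^{\i\theta}$ the arguments of $\zeta'(w)$ and $1-w^4$ are $-\theta-\frac\pi2$ and $2\theta-\frac\pi2$. By \eqref{eq:phi} and reflection in the real axis we get $\tilde U(\e^{\pm\i\theta})=\tilde V(\theta)\,\e^{\pm\i\Theta(\theta)}$, where $\Theta$ is a phase function with $\sigma_1=2\eta-\frac1p$. Since $\tilde U$ is even, the mean value property reads
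\begin{equation}\label{eq:mean}
2^{-\eta}\,U(0)=\frac2\pi\int_0^{\pi/2}\tilde V\cos\Theta\dd\theta\,.
\end{equation}

Choose a smooth function $\chi$ with compact support in $\big(0,\frac\pi2\big)$ such that $0\le\chi\le1$ and $(1-\chi)(\sin2\theta)^\eta\le\eta$. On its support we have $|\Theta''|+|\Theta'''|\le Cm$ by \eqref{eq:phi}, and $\Theta'\ge m/C$ for large $m$ by Lemma~\ref{lem:osc}. For fixed $j\ge2$, two integrations by parts give
\[
\Big|\int_0^{\pi/2}\chi\,\e^{\pm\i((j-1)\Theta+n\theta)}\dd\theta\Big|\le\frac C{(m+n)^2}\,,\quad n\ge0\,.
\]
We expand $\tilde U$ in the identity $2\tilde V\cos(j\Theta)=\tilde U(\e^{\i\theta})\,\e^{\i(j-1)\Theta}+\tilde U(\e^{-\i\theta})\,\e^{-\i(j-1)\Theta}$ and sum over $n$. This yields
\begin{equation}\label{eq:harm}
\int_0^{\pi/2}\chi\,\tilde V\cos(j\Theta)\dd\theta=\mathcal O(1/m)\,,\quad j\ge2\,.
\end{equation}

There is a trigonometric polynomial $K(\theta)=\cos\theta+\sum_{j\ge2}K_j\cos(j\theta)$ whose $L^{p'}$ mean over a period is at most $\frac{1+\eta}{2\nu_p}$. For $p<\infty$ we take a multiple of a high order Fej\'er mean of $|\cos\theta|^{p-1}\operatorname{sign}(\cos\theta)$. This function has mean value zero, first cosine coefficient $2\nu_p^p$, and $L^{p'}$ mean $\nu_p^{p-1}$. For $p=\infty$ we take a multiple of the difference of a Fej\'er kernel and its translate by $\pi$. By Lemma~\ref{lem:osc} and uniform approximation of $|K|^{p'}$ by trigonometric polynomials,
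\[
\langle K(\Theta)\rangle_{p'}\le\frac{1+\eta}{2\nu_p}+o(1)\,.
\]
For $p'=\infty$ this is trivial. Now \eqref{eq:mean}, \eqref{eq:harm}, and H\"older's inequality give
\begin{align*}
2^{-\eta}\,|U(0)|&=\Big|\frac2\pi\int_0^{\pi/2}\tilde V\,\big(\chi\,K(\Theta)+(1-\chi)\cos\Theta\big)\dd\theta\Big|+\mathcal O(1/m)\\
&\le\pi^{-1/p}\,\Big(\frac{1+\eta}{2\nu_p}+\eta\Big)+o(1)\,.
\end{align*}
Since $\eta$ can be taken arbitrarily small, \eqref{eq:U0} follows.
\end{proof}

For the lower bound we replace Plancherel's theorem by the method of stationary phase. It leads to the weight
\[
W(u)\coloneqq\Big(\frac{1-u}{1+u}\Big)^{1/2}\,\Big(\frac{b\,(1-\rho u)(1+u)}{(1+\rho)(1-u)^2}\Big)^{1/p},
\]
taken as a zero-free holomorphic function on the unit disk with $W(0)>0$. Note that $W(\rho)=\sqrt b$.

\begin{lemma}\label{lem:norm}
Let $Q\ne0$ be a real polynomial divisible by $(1-u^2)^5$. Then $F_Q\in B^p_\delta$ and
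\[
\|F_Q\|_p\le(1+o(1))\,\frac{\nu_p\,(2\pi r)^{1/p}}{\sqrt{\pi m}\,(1-\rho)}\;\max_{|u|=1}|Q(u)\,W(u)|\,.
\]
\end{lemma}

\begin{proof}
By evenness it suffices to consider $z=mx$ with $x\ge0$. Then
\[
(T_mA)(mx)=\frac1{2\pi}\int_{-\pi}^\pi\e^{\i m\Psi}A\dd\vartheta\,,\qquad\Psi(\vartheta)\coloneqq x\,\omega(\vartheta)+2\vartheta\,.
\]

(i) First we show that for $A=A_1\sin^3(2\vartheta)$ with a $\pi$-periodic $A_1\in C^1$ we have
\begin{equation}\label{eq:apriori}
\|T_mA\|_p\le C\,m^{1/p-1/2}\,\|A_1\|_{C^1}\,.
\end{equation}
By H\"older's inequality it is enough to treat $p=\infty$ and $p=1$. Let $\|A_1\|_{C^1}=1$.

For $x\le1$ we have $\Psi'\ge2-2a>0$, and one integration by parts gives the bound $C/m$. For $x\ge1$ we have $|\Psi''|\ge2ab^2\,|\cos\vartheta|$ by \eqref{eq:omega}. Since $A\big(\frac\pi2\big)=0$, van der Corput's lemma yields
\[
\Big|\int_0^{\pi/2}\e^{\i m\Psi}A\dd\vartheta\Big|=\Big|\int_0^{\pi/2}A'(y)\int_0^y\e^{\i m\Psi}\dd\vartheta\dd y\Big|\le C\int_0^{\pi/2}\frac{\mathrm dy}{\sqrt{m\cos y}}\le\frac C{\sqrt m}\,.
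\]
The other three quarters of the period are treated in the same way. This settles $p=\infty$.

On each of $[-\pi,0]$ and $[0,\pi]$ we now take $\omega$ as the variable of integration. We obtain the Fourier integral of $h=u^mA/|\omega'|$ over $[-\delta,\delta]$. Here $h(\pm\delta)=0$, $|h|\le C$, and $|\mathrm dh/\mathrm d\omega|\le Cm$. By Plancherel's theorem, $(1+|z|/m)\,(T_mA)(z)$ is bounded in $L^2(\R)$. The Cauchy--Schwarz inequality gives \eqref{eq:apriori} for $p=1$.

(ii) The smooth function $A_Q/\sin^3(2\vartheta)$ has zeros of order at least two on $\frac\pi2\Z$. Given $\eta>0$, by \eqref{eq:apriori} we can therefore choose a smooth, even, $\pi$-periodic function $\chi$ with $0\le\chi\le1$ which vanishes near $\frac\pi2\Z$ and satisfies
\begin{equation}\label{eq:cut}
\|T_m((1-\chi)A_Q)\|_p\le\eta\,m^{1/p-1/2}\quad\text{for all }m\,.
\end{equation}

(iii) It remains to estimate $T_m(\chi A_Q)$. There is no stationary point in $(-\pi,0)$, and integration by parts shows that this interval contributes $\mathcal O(m^{-2}(1+x)^{-2})$. The contributions of $\big(0,\frac\pi2\big)$ and $\big(\frac\pi2,\pi\big)$ are complex conjugate. A point $\vartheta\in\big(0,\frac\pi2\big)$ is stationary exactly if $x=X(\vartheta)\coloneqq\frac\Delta{a\sin\vartheta}$. By \eqref{eq:omega} we then have
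\[
|\Psi''(\vartheta)|=\frac{2b^2\cot\vartheta}{\Delta^2}\,,\qquad X'(\vartheta)=-\frac{b^2\cos\vartheta}{a\,\Delta\sin^2\vartheta}\,.
\]
So $X$ maps $\big(0,\frac\pi2\big)$ diffeomorphically onto $\big(\frac1a,\infty\big)$. Let $I\subset\big(\frac1a,\infty\big)$ be a compact interval whose interior contains the image of $\operatorname{supp}\chi\cap\big(0,\frac\pi2\big)$. For $x\notin I$ the whole integral is $\mathcal O(m^{-2}(1+x)^{-2})$.

For $x=X(\vartheta)\in I$ the stationary point is nondegenerate. By the stationary phase formula \cite[Theorems~7.7.5 and~7.7.6]{Ho90}, it contributes to the integral the value of the integrand times $\e^{-\i\pi/4}\sqrt{2\pi/(m|\Psi''|)}$, up to $\mathcal O(m^{-3/2})$ uniformly on $I$. With $b\,(1+\rho)=1-\rho$ we obtain
\[
T_m(\chi A_Q)(mx)=\frac{\chi(\vartheta)\,\sqrt{\tan\vartheta}}{\sqrt{\pi m}\,(1-\rho)}\;\Re\big(Q(u)\,\e^{\i m\Psi_0(x)-\i\pi/4}\big)+\mathcal O(m^{-3/2})\,,
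\]
where the critical value $\Psi_0(x)$ satisfies $\Psi_0'(x)=\omega(\vartheta)>0$. For $p=\infty$ we have $|W(u)|=\sqrt{\tan\vartheta}$, and the asserted bound holds for $T_m(\chi A_Q)$.

For $p<\infty$ we approximate $|\cos|^p$ uniformly by trigonometric polynomials and apply the Riemann--Lebesgue lemma in the variable $\Psi_0$. This gives
\[
\|T_m(\chi A_Q)\|_p\le\frac{(1+o(1))\,\nu_p}{\sqrt{\pi m}\,(1-\rho)}\,\Big(\int_0^{\pi/2}|Q(u)|^p\;2m\,(\tan\vartheta)^{p/2}\,|X'(\vartheta)|\dd\vartheta\Big)^{1/p}.
\]
Since $|1-u|=2\sin\vartheta$ and $|1+u|=2\cos\vartheta$, we have
\[
2m\,(\tan\vartheta)^{p/2}\,|X'(\vartheta)|=2\pi r\,|W(u)|^p\,\frac{2b}{\pi\Delta^2}\,,\qquad\int_0^{\pi/2}\frac{2b}{\pi\Delta^2}\dd\vartheta=1\,.
\]
So the asserted bound holds for $T_m(\chi A_Q)$ in this case too. It has the exact order $m^{1/p-1/2}$, and $\eta$ in \eqref{eq:cut} is arbitrary. Hence it also holds for $F_Q$.
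\end{proof}

\begin{theorem}\label{thm:Lp}
Let $\lambda>0$ and $1\le p\le\infty$ be fixed, and let $L=N(1+\lambda)$.
Then, as $m\to\infty$, we have uniformly for $t\notin\frac1L\Z$ that
\[
e^{\mathrm{opt}}_{p,m}(t)=(1+o(1))\;\frac{|\sin(\pi Lt)|}{\nu_p}\,\Big(\frac{L\sin(\delta/2)}{2\pi m}\Big)^{1/p}\,\Big(\tan\frac\delta4\Big)^{2m}
\]
and
\[
e^{\mathrm{reg}}_{p,m}(t)\le\big(2\nu_p\nu_{p'}+o(1)\big)\,e^{\mathrm{opt}}_{p,m}(t)\,,\qquad\text{where}\quad2\nu_p\nu_{p'}\le\frac4\pi\,.
\]
\end{theorem}

\begin{proof}
The upper bound for $e^{\mathrm{opt}}_{p,m}$ is Lemma~\ref{lem:upper}. Let $Q$ be as in Lemma~\ref{lem:norm}. By Lemma~\ref{lem:test}, \eqref{eq:alpha}, and $W(\rho)\sqrt{1-\rho^2}=1-\rho$, we have uniformly in $s$ that
\[
F_Q(s)=\frac{\rho^m\cos(\pi s)}{\sqrt{\pi m}\,(1-\rho)}\,\big(Q(\rho)\,W(\rho)+o(1)\big)\,.
\]
Together with Lemma~\ref{lem:norm} and \eqref{eq:dual} this gives
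\begin{equation}\label{eq:ratio}
\liminf_{m\to\infty}\,\inf_t\,\frac{e^{\mathrm{opt}}_{p,m}(t)}{E_{p,m}(t)}\ge\frac{|Q(\rho)\,W(\rho)|}{\max_{|u|=1}|Q(u)\,W(u)|}\,.
\end{equation}
For $\eta>0$ let $Z_\eta(u)\coloneqq\big(\frac{1-u^2}{1+\eta-u^2}\big)^6$. Then $|Z_\eta|\le1$ on the closed unit disk, and $Z_\eta(\rho)\to1$ as $\eta\to0$. Since $1/W=\mathcal O(|1-u^2|^{-1/2})$, the function $Z_\eta/\big((1-u^2)^5\,W\big)$ is continuous on the closed disk. It is holomorphic inside with real Taylor coefficients, so it is a uniform limit of real polynomials. As $(1-u^2)^5\,W$ is bounded, $Z_\eta$ is a uniform limit of products $QW$ with admissible $Q$. Hence the right-hand side of \eqref{eq:ratio} comes arbitrarily close to $1$. This proves the first assertion.

As before, Lemma~\ref{lem:osc} implies $\langle\sin\Theta\rangle_{p'}\le\nu_{p'}+o(1)$. So Lemmas~\ref{lem:rep} and~\ref{lem:G} give $e^{\mathrm{reg}}_{p,m}\le(2\nu_p\nu_{p'}+o(1))\,E_{p,m}$. Finally, $\nu_p\le\nu_1^{1/p}$ and $\nu_{p'}\le\nu_1^{1/p'}$, whence $\nu_p\nu_{p'}\le\frac2\pi$.
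\end{proof}

\section{Comparison of the window functions}\label{sec:comp}

Table~\ref{tab} lists the exponents $c$ for which the error bounds for $p=2$ decay like $\e^{-(c+o(1))m}$. The gain grows with the oversampling parameter. The exponent in \eqref{eq:sinh} always stays below $\pi$, whereas $-2\ln q$ is unbounded as $\lambda\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
method & $\lambda=1/3$ & $\lambda=1$ & $\lambda=3$ & $\lambda=9$\\
\hline\hline
$\sinh$-type and Kaiser--Bessel windows \cite{KPT23} & 0.785 & 1.571 & 2.356 & 2.827\\
kernels of minimal tail energy \cite[Table~1]{CZ26} & 0.792 & 1.626 & 2.587 & 3.354\\
Blaschke-type window, Theorem~\ref{thm:error} & 0.806 & 1.763 & 3.230 & 5.084\\
\hline
\end{tabular}
\caption{Decay exponents of the error bounds. The last row is optimal.}\label{tab}
\end{table}

The bound \eqref{eq:intro} is smaller than \eqref{eq:sinh} for every $m\ge2$ and $\lambda>0$. For example, let $m=10$. Then the factor of $\sqrt N\,\|f\|_2$ drops from about $1.5\cdot10^{-7}$ to $7.0\cdot10^{-9}$ for $\lambda=1$, and from about $6\cdot10^{-11}$ to $3\cdot10^{-15}$ for $\lambda=3$. At the same time, the perturbation bounds of order $\sqrt m$ in \cite[Theorems~4.5 and~4.6]{KPT23} are replaced by a logarithmic bound which does not depend on $\lambda$.

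In the normalization of \eqref{eq:HZ}, Theorem~\ref{thm:error} and $a\le2q$ show that $C_*\approx6.74$ can be replaced by $2/\sqrt\pi\approx1.13$ for $m\ge2$ and $0<\delta<\pi$. By Theorem~\ref{thm:L2}, the exact asymptotic constant is $\sqrt{2/\pi}\,\cos(\delta/4)$.

In summary, the regularized Shannon sampling formula with the window $\varphi_2$ is explicit, interpolating, and robust. As $\beta\to\infty$, no method based on the same $2m$ samples reduces its worst case error on the Paley--Wiener space by more than a factor $1+o(1)$.

\end{document}
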